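\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\tH}{\tilde{\mathcal{H}}}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\Bet}{Beta}

\title{Logarithmic Regret for Optimizing Value of Information:\\
Posterior Sampling with Spare Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning for the value of information problem. In each of $k$
sessions an agent performs some of $n$ binary tests, makes a decision, and then
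learns which of $m$ hidden states it faced. Chen, Renders, Chehreghani and Krause
(2017) bound the Bayesian regret of posterior sampling by the error of the offline
planner plus a learning term of order $\sqrt{k\log k}$, whose coefficient can be
exponential in the testing budget. Later analyses of related testing models have
polynomial coefficients but keep the square-root rate.

We make the learning term logarithmic in $k$ and polynomial in all other
parameters, within the same budget. First, we observe that this budget leaves
some tests unused. Second, we spend them at random and prove an exact identity
for the resulting posterior sampling algorithm, valid for every planner. With
uniform priors, a planner that performs $r$ tests, and $b$ spare tests, the
learning term is at most $(r/b)\,mn\,(1+\ln k)$. Our bound for general Beta priors
is matched, up to a constant factor, by lower bounds that hold for all learners.
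We also show that the original algorithm can incur regret $\Omega(\log^2k)$ in the
decisions it makes, so a sharper analysis alone cannot give our rate.
\end{abstract}

\section{INTRODUCTION}

A help desk can ask a customer only a few questions before it must propose a
repair. Choosing them well is a problem of optimizing the \emph{value of
information} (VoI)~\cite{howard}: the fault is a \emph{hidden state}, the
questions are \emph{tests}, and the repair is a \emph{decision}. A new help desk
has a further difficulty, since it does not yet know which faults cause which
symptoms. We ask how much utility it must lose while finding out.

\paragraph{Online optimization of VoI.}
Chen et al.~\cite{chen17} put independent Beta priors on the probabilities of the
test outcomes given the hidden state. In each session they sample a model from
the posterior and follow a greedy plan for it. For $n$ tests, $k$ sessions and a
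budget of $\tau$ tests per session, their Theorem~2 bounds the expected regret by
\begin{equation}\label{eq:old}
O\Big(\tau S\sqrt{nk\tau\log(Snk\tau)}+k\eta\Big).
\end{equation}
Here $\eta$ is the planner's failure probability and $S$ counts the possible
realizations of $\tau$ tests.

\paragraph{Limitations of existing methods.}
The factor $S$ is exponential in $\tau$ in general. Structured analyses avoid such
factors~\cite{factored,rahbar25,agarwal}, but their bounds still grow as
$\sqrt k$, and they need an exact planner or a monotone objective. Bayesian regret
of order $\log^2k$ is known for ordinary bandits~\cite{lai,atsidakou}. Those
results involve a sum over the actions or the smallest gap between actions. In our
problem an action is a whole decision tree, and changing a rarely reached leaf
gives an almost identical competitor.

\paragraph{Our contribution.}
We first note that a greedy planner can finish with part of the budget
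of~\cite{chen17} to spare (Theorem~\ref{thm:plan}). We use the spare tests as
\emph{probes}, chosen uniformly at random. Our main result,
Theorem~\ref{thm:main}, says that posterior sampling from the probes loses only
$O(\log k)$ utility in total against the same planner supplied with the true
model. The planner is arbitrary and may be a heuristic. For $m$ hidden states and
uniform priors, this replaces~\eqref{eq:old} by
\[
2\ln(1/\delta)\,mn\,(1+\ln k)+k\eta
\]
under the same budget, where $2\ln(1/\delta)+1$ is the approximation factor built
into that budget (Corollary~\ref{cor:budget}). The factor $2\ln(1/\delta)$
disappears if the budget is doubled. Other Beta priors change the bound by an
explicit factor.

We then prove lower bounds that match Theorem~\ref{thm:main} in all of its
parameters (Theorem~\ref{thm:lower}). Finally, we show that a learner which asks
only questions that can affect its current decision may be forced to lose
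$\Omega(\log^2k)$ (Theorem~\ref{thm:sep}).

\section{VALUE OF INFORMATION}

\paragraph{The model.}
The hidden state $Y\in[m]$ has a known distribution $(p_j)$. Given $Y=j$, the
outcomes $X_1,\dots,X_n\in\{0,1\}$ are independent, with
$\Pb[X_i=1\mid Y=j]=\theta_{ij}$. We call $\theta\in[0,1]^{n\times m}$ the
\emph{table}. Each decision $d$ from a finite set has a known utility
$u(d,Y)\in[0,1]$. Tests have unit cost, so that budgets count tests, as
in~\eqref{eq:old}.

A \emph{policy} $\pi$ is a decision tree that performs each test at most once on
every path. Write $V(\theta,\pi)$ for its expected utility and
$V^*(\theta)=\max_\pi V(\theta,\pi)$. A \emph{planner} $\A$ is a measurable map
from tables to policies. It need only compute the path that is actually followed.

\paragraph{Decision regions and the budget.}
A \emph{hypothesis} is a full outcome vector $h\in\{0,1\}^n$. Label each $h$ with
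a decision that is optimal given $h$. As in~\cite{chen17}, the resulting
\emph{decision regions}~\cite{golovin,javdani} are taken to be disjoint. A policy
that always determines the label has value $V^*(\theta)$. Let
$c_{\rm OPT}(\theta)$ be the least worst-case number of tests of such a policy.

The planner of~\cite{chen17} enumerates a set $\tH$ of hypotheses with total
probability at least $1-\eta$. Let $\tilde p_{\min}$ be the least probability of a
member of $\tH$ after renormalizing to $\tH$. The budget in~\eqref{eq:old} is
\begin{equation}\label{eq:tau}
\tau=(2\ln(1/\delta)+1)\,c,
\end{equation}
where $c_{\rm OPT}\le c$ and $\tilde p_{\min}\ge\delta$ for the tables used in the
sessions. We call a table \emph{regular} if it satisfies these two inequalities.
We take $c\in[n]$ and $\delta\le1/2$.

\paragraph{The online problem.}
The entries $\theta_{ij}\sim\Bet(\alpha_{ij},\beta_{ij})$ are drawn once,
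independently. We also allow some entries to be known constants. In session $\ell$
the learner runs a policy $\pi_\ell$ on a fresh draw of $(Y,X)$ and is then told
$Y$. Its regret is
\[
\Regret(k)=\sum_{\ell=1}^k\big(V^*(\theta)-V(\theta,\pi_\ell)\big),
\]
and expectations include the draw of $\theta$. This definition scores the decision
that the learner actually makes. Chen et al.\ score the best decision, under the
true table, given the tests performed. Their regret is never larger than ours, so
all our upper bounds hold for both definitions.

\section{OPTIMIZING VOI WITH TESTS TO SPARE}

Join two members of $\tH$ by an edge if their labels differ. An observed outcome
deletes the hypotheses that contradict it, along with their edges. Our
\emph{greedy planner} repeatedly performs the test whose worse outcome leaves the
fewest edges. When no edge remains, it outputs the common label of the survivors,
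or any decision if there are none. This is an unweighted, worst-case relative of
the EC$^2$ rule~\cite{golovin}. Given the labelled set $\tH$, it runs in time
polynomial in $n$ and $|\tH|$.

\begin{theorem}\label{thm:plan}
On a regular table $\theta$, the greedy planner has value at least
$V^*(\theta)-\eta$ and never performs more than $2c\ln(1/\delta)=\tau-c$ tests.
\end{theorem}

The rule and its analysis are classical~\cite{moshkov}. We include the proof, in
Appendix~\ref{app:proofs} with all the others, because the constant matters: at
least $c$ tests are left over in every session.

\section{ONLINE LEARNING WITH RANDOM PROBES}

Algorithm~\ref{alg} makes two changes to the online loop of~\cite{chen17}. It adds
$b\in[n]$ random probes to each session, and it updates the posterior from the
probes alone. Which entries get recorded is then independent of $\theta$.
Appendix~\ref{app:mean} gives a variant that uses all observations.

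\begin{algorithm}[h]
\caption{Posterior sampling with random probes}\label{alg}
\textbf{Input}: planner $\A$, number of probes $b$, priors
$\Bet(\alpha_{ij},\beta_{ij})$\;
Set $N_{ij}\leftarrow0$ and $Z_{ij}\leftarrow0$ for all $i,j$\;
\For{$\ell=1,2,\dots$}{
  Draw $\theta^{(\ell)}_{ij}\sim\Bet(\alpha_{ij}+Z_{ij},\,\beta_{ij}+N_{ij}-Z_{ij})$
  independently, keeping known entries fixed\;
  Perform the tests of $\A(\theta^{(\ell)})$\;
  Draw a uniformly random $b$-subset $B_\ell\subseteq[n]$ and perform those of
  its tests not yet done\;
  Make the decision of $\A(\theta^{(\ell)})$ and observe the hidden state $j$\;
  \lForEach{$i\in B_\ell$}{$N_{ij}\leftarrow N_{ij}+1$ and $Z_{ij}\leftarrow Z_{ij}+X_i$}
}
\end{algorithm}

\subsection{ONLINE REGRET BOUND}

The prior enters through one number. Put $\nu_{ij}=\alpha_{ij}+\beta_{ij}$ and
$\bar\theta_{ij}=\alpha_{ij}/\nu_{ij}$. Let $\Top_r$ denote the sum of the $r$
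largest coordinates of a vector, and define
\[
D_{ij}=\max\{\nu_{ij},1\}\,|\theta_{ij}-\bar\theta_{ij}|,
\qquad
\kappa_r=\frac1{mr}\sum_{j=1}^m\E\,\Top_r(D_{1j},\dots,D_{nj}),
\]
with $D_{ij}=0$ for known entries. Since
$D_{ij}\le\max\{1,\alpha_{ij},\beta_{ij}\}$, uniform priors have $\kappa_r\le1$.
In general, with $L=\ln(2n/r)$ and $a=\max_{ij}\min\{\alpha_{ij},\beta_{ij}\}$,
Lemma~\ref{lem:beta} gives
\begin{equation}\label{eq:kappa}
\kappa_r\le1+2\sqrt{aL}+4L .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\A$ be any planner whose policies perform at most $r\in[n]$ tests, and let
$\eta_\A=\E[V^*(\theta)-V(\theta,\A(\theta))]$ be its average error when it is
given the true table. Put
\[
T=\kappa_r\,mn\,r/b .
\]
Algorithm~\ref{alg} performs at most $r+b$ tests per session, and for every
$k\ge1$,
\[
\big|\E[\Regret(k)]-k\eta_\A\big|\le
\min\Big\{T(1+\ln k),\ \ 2T\ln\Big(1+\frac kT\Big),\ \
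1+12\sqrt{mnk\,\frac rb\,\ln\frac{2n}r}\Big\}.
\]
\end{theorem}

The term $k\eta_\A$ is what the planner would lose with nothing to learn. Taking
$\A$ to be optimal among policies with $r$ tests thus gives logarithmic regret
against the best such policy, with no linear term. The last of the three bounds
does not depend on the prior parameters.

The idea of the proof is as follows. After $N$ observations, a sampled entry is
typically wrong by about $N^{-1/2}$, and adding up such errors gives $\sqrt k$. We
instead exchange the true and the sampled table, which leaves their joint law
unchanged. The planner now receives the true table, and the sampled one generates
the outcomes. The value of a fixed policy is affine in each entry, and random
probing makes the sampled entries conditionally independent. Their fluctuations
therefore average out exactly. Only their bias remains, and it has order $1/N$.

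\begin{corollary}\label{cor:budget}
Suppose that a table drawn from the prior is regular with probability at least
$1-\zeta$. Take $b=c$ and the greedy planner, cut off after
$r=\min\{n,\lfloor2c\ln(1/\delta)\rfloor\}$ tests. Then Algorithm~\ref{alg} never
exceeds the budget~\eqref{eq:tau}, and
\[
\E[\Regret(k)]\le2\ln(1/\delta)\,\kappa_r\,mn\,(1+\ln k)+k(\eta+\zeta).
\]
The variant in Appendix~\ref{app:mean}, which plans on the posterior mean, keeps
the same budget. If each of its posterior means is also regular with probability
at least $1-\zeta$, then it has
\[
\E[\Regret(k)]\le\kappa_c\,mn\,(1+\ln k)+k(\eta+2\zeta).
\]
\end{corollary}

Every posterior sample is marginally distributed as the prior. For a fixed
budget, the requirement of~\cite{chen17} that the sampled tables be regular is
therefore the case $\zeta=0$. When the prior is so concentrated that $\kappa_r$ is
large, the last bound of Theorem~\ref{thm:main} is still of no larger order than
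the first term of~\eqref{eq:old}, provided that $m\le S^2$.

\subsection{LOWER BOUNDS ON THE REGRET}

The next theorem shows that Theorem~\ref{thm:main} is optimal in the worst case
over instances. All implied constants are universal, and the learners may use
unlimited computation.

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ such that the following hold for $m\ge2$ and
$n\ge2\lceil\log_2m\rceil$.
\begin{enumerate}
\item[(a)] Let $w\ge C$, let $\tau$ be any integer with
$C(\ln m+w\ln(nk))\le\tau\le n/8$, and put $T_0=wmn/\tau$. There is an instance
on which every learner with $\tau$ tests per session has expected regret
\[
\Omega\big(T_0\ln(1+k/T_0)\big),
\]
under either definition of regret. On this instance, Theorem~\ref{thm:main}
applies with $r=b=\lfloor\tau/2\rfloor$, $T\le6T_0$ and $k\eta_\A\le2$.
\item[(b)] Let $a\ge1$. There is an instance with $\kappa_n\le\sqrt a$ on which
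every learner, even one that performs all $n$ tests, satisfies for all $k$
\[
\E[\Regret(k)]=\Omega\Big(\sqrt a\,mn\ln\Big(1+\frac k{amn}\Big)\Big).
\]
\end{enumerate}
\end{theorem}

Part~(a) matches the logarithmic bound under limited budgets. Part~(b) matches it
for $r=b=n$ and all $k\ge a^2mn$. For $k\ge mn$, the choice $a=k/(mn)$ gives
$\Omega(\sqrt{mnk})$, which matches the prior-independent bound for $r=b=n$.

Our last result explains why we changed the algorithm.

\begin{theorem}\label{thm:sep}
There is an instance with $m=2$, $n=1$ and uniform priors with the following
property. If a learner performs the test only in sessions where its decision
depends on the outcome, then $\E[\Regret(k)]\ge\ln^2(k/64)/592$ for all $k\ge64$.
\end{theorem}

The algorithm of~\cite{chen17} is such a learner, because it stops as soon as no
edge remains. On the same instance, Algorithm~\ref{alg} with an exact planner has
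expected regret at most $2(1+\ln k)$. Theorems~\ref{thm:lower}(b)
and~\ref{thm:sep} concern the decisions actually made. We do not claim them for
the more lenient definition of regret.

\section{RELATED WORK}

\paragraph{Online test selection.}
Rahbar et al.~\cite{rahbar23} extend~\cite{chen17} to online decision tree
learning, with regret bounds that remain exponential. Rahbar, {\AA}kerblom and
Chehreghani~\cite{rahbar25} obtain Bayesian regret $O(mn\sqrt{k\log k})$ with an
exact planner. Their objective is the testing cost of reaching a decision that is
guaranteed to be correct. Probes would count as regret there, whereas here, as
in~\cite{chen17}, tests count against a budget. Semi-bandit algorithms for
monotone stochastic problems~\cite{agarwal,zhuo,hu} also learn adaptive policies
at a square-root rate. VoI is not monotone in the entries of the table.

\paragraph{Posterior sampling.}
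Bound~\eqref{eq:old} is derived from the analysis of~\cite{osband}. That analysis
has been extended to factored models~\cite{factored}, and Goo and Hong~\cite{goo}
recently obtained the minimax tabular rate for arbitrary priors. These results
assume exact planning and grow as $\sqrt k$. The ingredients of our identity are
known separately. The symmetry between the true and sampled models
underlies~\cite{osband,russo}. Replacing a product posterior by its mean model is
used in Bayesian reinforcement learning, for example in~\cite{hao}. The step from
$\theta_{ij}$ to $\theta^{(\ell)}_{ij}$ is the Beta--binomial Gibbs chain, whose
linear conditional mean is classical~\cite{diaconis}. Our contribution is to
combine them, averaging over the sample given the true table after the exchange.

\paragraph{Logarithmic Bayesian regret.}
Lai~\cite{lai} identified the rate $\log^2k$ for multi-armed bandits, and
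Atsidakou et al.~\cite{atsidakou} proved finite-time upper bounds of this order.
Theorem~\ref{thm:sep} is an instance of Lai's phenomenon, which we prove by the
two-point method of~\cite{bubeck}. Extra observations are known to lower regret in
ordinary bandits~\cite{degenne,bhaskara}, with bounds that depend on the number of
arms. The sparse prior in Theorem~\ref{thm:lower}(a) is a version of the finite
Beta--Bernoulli feature model~\cite{griffiths}.

\section{CONCLUSION}

Spending spare tests at random reduces the cost of learning a VoI model to
$O(\log k)$, with an explicit coefficient that is optimal in the worst case, and
for any offline planner. Like~\eqref{eq:old}, the guarantee is an average over the
prior and relies on seeing the hidden state after each session. We leave open
whether a similar bound holds when the agent learns only whether its decision
succeeded.

\appendix
\section{PROOFS OF THE MAIN THEOREMS}\label{app:proofs}

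We write $\TV$ for total variation distance and $\kl(x\|y)$ for the relative
entropy between Bernoulli laws. We use the standard inequalities
\begin{equation}\label{eq:kl}
\frac{(x-y)^2}{2\max\{x,y\}}\le\kl(x\|y)\le\frac{(x-y)^2}{y(1-y)} .
\end{equation}

\subsection{PROOF OF THEOREM~\ref{thm:plan}}

\begin{proof}
If the realized hypothesis lies in $\tH$, it is never deleted and the decision is
optimal. This has probability at least $1-\eta$, and utilities lie in $[0,1]$,
which proves the claim about the value.

Suppose that $R\ge1$ edges remain. For each test $i$, let $x_i$ be the outcome
that leaves more edges. Follow an optimal policy with these answers until it stops
or no hypothesis is consistent with them. This takes at most $c$ tests, and their
answers together delete every edge. One of them therefore deletes at least $R/c$
edges. The other outcome of that test deletes at least as many. So each greedy
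step multiplies the number of edges by at most $1-1/c$.

Initially there are fewer than $|\tH|^2/2\le1/(2\delta^2)$ edges. If $c=1$, one
test suffices, and $1\le2\ln(1/\delta)$. If $c\ge2$, the number of tests is at
most
\[
\big\lceil c\ln(1/(2\delta^2))\big\rceil\le2c\ln(1/\delta)-c\ln2+1
\le2c\ln(1/\delta).\qedhere
\]
\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm:main}}

For a fixed policy, let $P_j^\theta$ be the law of the leaf reached under the
table $\theta$ when $Y=j$. Let $q_{ij}$ be the probability, under this law, that
test $i$ is performed.

\begin{lemma}\label{lem:affine}
If a random table $\Theta$ has independent entries, then
$\E V(\Theta,\pi)=V(\E\Theta,\pi)$ for every fixed policy $\pi$. Moreover, for all
tables $\theta,\theta'$,
\[
|V(\theta,\pi)-V(\theta',\pi)|\le\sum_jp_j\TV(P_j^\theta,P_j^{\theta'}),
\qquad
\TV(P_j^\theta,P_j^{\theta'})\le\sum_iq_{ij}\,|\theta_{ij}-\theta'_{ij}|.
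\]
\end{lemma}

\begin{proof}
Given $Y=j$, the probability of a leaf is a product with one factor,
$\theta_{ij}$ or $1-\theta_{ij}$, for each test on its path. These tests are
distinct, which gives the first claim. The first inequality holds because
$u\in[0,1]$.

For the second, take independent uniform variables $\xi_i$ on $[0,1]$ and run the
policy twice, with outcomes $\mathbf1\{\xi_i\le\theta_{ij}\}$ and
$\mathbf1\{\xi_i\le\theta'_{ij}\}$. The runs separate only if the first performs a
test $i$ with $\xi_i$ between the two thresholds. Whether it performs test $i$
does not depend on $\xi_i$. A union bound finishes the proof.
\end{proof}

Fix a session $\ell$, and let $N_{ij}$ be the counts at its start. Define the
table $\theta^\circ$ by
\[
\theta^\circ_{ij}=\frac{N_{ij}\theta_{ij}+\nu_{ij}\bar\theta_{ij}}{N_{ij}+\nu_{ij}},
\]
leaving known entries unchanged.

\begin{lemma}\label{lem:identity}
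For every planner $\A$,
$\ \E V(\theta,\A(\theta^{(\ell)}))=\E V(\theta^\circ,\A(\theta))$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ consist of the hidden states and probe sets of the earlier
sessions. It is independent of $\theta$ and determines all $N_{ij}$. Given
$(\theta,\mathcal G)$, the counts $Z_{ij}$ are independent and binomial with
parameters $(N_{ij},\theta_{ij})$.

By conjugacy, the algorithm draws $\theta^{(\ell)}$ from the conditional law of
$\theta$ given $(\mathcal G,Z)$. The two tables are conditionally independent
with the same law, so
\[
\E V(\theta,\A(\theta^{(\ell)}))=\E V(\theta^{(\ell)},\A(\theta)).
\]
Now condition on $(\theta,\mathcal G)$, which fixes the policy $\A(\theta)$. Each
entry $\theta^{(\ell)}_{ij}$ is generated from its own count $Z_{ij}$ and fresh
randomness. The entries are thus conditionally independent, with means
$(\alpha_{ij}+N_{ij}\theta_{ij})/(\nu_{ij}+N_{ij})=\theta^\circ_{ij}$.
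Lemma~\ref{lem:affine} completes the proof.
\end{proof}

The next lemma is needed only for~\eqref{eq:kappa} and the prior-independent
bound. Put $\Phi_{ij}=\nu_{ij}\kl(\bar\theta_{ij}\|\theta_{ij})$, with
$\Phi_{ij}=0$ for known entries, and recall that $L=\ln(2n/r)$.

\begin{lemma}\label{lem:beta}
For every $j$ we have $\E\Top_r(\Phi_{1j},\dots,\Phi_{nj})\le2rL$.
Consequently~\eqref{eq:kappa} holds.
\end{lemma}

\begin{proof}
Consider one entry and drop its indices. The variable $z=\ln(\theta/(1-\theta))$
has density proportional to $\theta^\alpha(1-\theta)^\beta$, hence to
$e^{-\Phi(z)}$. As a function of $z$, $\Phi$ is convex and vanishes at a point
$z_0$. Thus $\Phi(z)/2\ge\Phi((z+z_0)/2)$, and a change of variables gives
\[
\E e^{\Phi/2}=\frac{\int e^{-\Phi(z)/2}\,dz}{\int e^{-\Phi(z)}\,dz}\le2 .
\]
By convexity,
$\exp(\Top_r(\Phi_{\cdot j})/(2r))\le r^{-1}\sum_ie^{\Phi_{ij}/2}$. Taking
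expectations and applying Jensen's inequality proves the first claim.

For the second, assume $\alpha\le\beta$ by symmetry and let
$x=\nu|\theta-\bar\theta|$. By~\eqref{eq:kl}, $x^2\le2\Phi(\alpha+x)$, so
$x\le\sqrt{2\alpha\Phi}+2\Phi$. Hence $D\le1+\sqrt{2a\Phi}+2\Phi$. The right side
is increasing and concave in $\Phi$, so the first claim and Jensen's inequality
give~\eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on the number of tests is immediate. By Lemma~\ref{lem:identity}, the
expected regret of session $\ell$ equals $\eta_\A+\epsilon_\ell$, where
\[
\epsilon_\ell=\E\big[V(\theta,\A(\theta))-V(\theta^\circ,\A(\theta))\big].
\]
From here on, $P_j$ and $q_{ij}$ refer to the policy $\A(\theta)$, and we omit
states with $p_j=0$. The numbers $q_{ij}$ depend only on $\theta$. They lie in
$[0,1]$ and satisfy $\sum_iq_{ij}\le r$. The count $N_{ij}$ is independent of
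$\theta$ and binomial with parameters $\ell-1$ and $\gamma_j=p_jb/n$.

\paragraph{The logarithmic bounds.}
We have
\[
|\theta_{ij}-\theta^\circ_{ij}|
=\frac{\nu_{ij}|\theta_{ij}-\bar\theta_{ij}|}{N_{ij}+\nu_{ij}}
\le\frac{D_{ij}}{N_{ij}+1},
\qquad
\E\frac1{N_{ij}+1}=\frac{1-(1-\gamma_j)^\ell}{\ell\gamma_j}\le\frac n{\ell p_jb}.
\]
Lemma~\ref{lem:affine} now gives
\[
|\epsilon_\ell|\le\frac n{\ell b}\sum_j\E\sum_iq_{ij}D_{ij}
\le\frac n{\ell b}\sum_j\E\Top_r(D_{\cdot j})=\frac T\ell .
\]
Summing over $\ell$ yields $T(1+\ln k)$. Since also $|\epsilon_\ell|\le1$, we have
$|\epsilon_\ell|\le2T/(T+\ell)$, and these terms sum to at most $2T\ln(1+k/T)$.

\paragraph{The prior-independent bound.}
Let $\ell\ge2$, fix $j$, and put $\lambda=(\ell-1)\gamma_j$. Call test $i$
\emph{scarce} if $N_{ij}<\lambda/2$. By Chebyshev's inequality this has
probability at most $4/\lambda$. Let $\theta'$ agree with $\theta$ on scarce tests
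and with $\theta^\circ$ on the others. For a test that is not scarce, convexity of
$\kl$ in its first argument gives
\[
\kl(\theta^\circ_{ij}\|\theta_{ij})\le\frac{\Phi_{ij}}{N_{ij}+\nu_{ij}}
\le\frac{2\Phi_{ij}}\lambda .
\]
Every path has at most $r$ tests. The chain rule and Pinsker's inequality
therefore show that
\[
v:=\TV(P_j^\theta,P_j^{\theta'})\le\sqrt{\Top_r(\Phi_{\cdot j})/\lambda},
\]
and Lemma~\ref{lem:beta} gives $\E v\le\sqrt{2rL/\lambda}$.

Let $s$ be the probability under $P_j^\theta$ that a scarce test is performed. The
counts are independent of $\theta$, so
$\E s\le\min\{1,4r/\lambda\}\le2\sqrt{r/\lambda}$. Runs under $\theta'$ and
$\theta^\circ$ can be coupled to agree until a scarce test is performed. Under
$\theta'$ this has probability at most $s+v$. Hence, using $L\ge\ln2$,
\[
\E\TV(P_j^\theta,P_j^{\theta^\circ})\le2\,\E v+\E s\le6\sqrt{rL/\lambda}.
\]
As $\sum_j\sqrt{p_j}\le\sqrt m$, Lemma~\ref{lem:affine} gives
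$|\epsilon_\ell|\le6\sqrt{mnrL/(b(\ell-1))}$. Summing over $\ell\ge2$ and adding
$|\epsilon_1|\le1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
We have $r+b\le\tau$ and $r/b\le2\ln(1/\delta)$. By Theorem~\ref{thm:plan}, the
cutoff has no effect on regular tables, so $\eta_\A\le\eta+\zeta$.
Theorem~\ref{thm:main} gives the first bound.

For the second, apply Proposition~\ref{prop:mean} below. Take for $\A'$ the
planner that returns an optimal policy with at most $c$ tests on regular tables,
and performs no test otherwise. It has $\eta_{\A'}\le\zeta$, and
Theorem~\ref{thm:main} applies to it with $r=b=c$. The sum in the proposition is
at most $k(\eta+\zeta)$, by Theorem~\ref{thm:plan}.
\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm:lower}}

Both parts use the same construction. There are $M=\lfloor m/2\rfloor$ pairs of
states $g^+,g^-$, and $Y$ is uniform on these $2M$ states. If $m$ is odd, the last
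state has probability zero and known entries. The first $\lceil\log_2M\rceil$
tests have known entries in $\{0,1\}$ that spell out the index $g$ of the pair.
The other $K\ge n/2$ tests are called \emph{symptoms}, and their entries are
independent $\Bet(\alpha,\beta)$ variables. Note that $MK\ge mn/6$. A decision
names a state, and has utility $1$ if it is right and $0$ otherwise.

If the decision on outcome vector $x$ is $d(x)$, the regret of a session is
\begin{equation}\label{eq:patterns}
\sum_x\Big(\max_j\Pb_\theta[Y=j,X=x]-\Pb_\theta[Y=d(x),X=x]\Big).
\end{equation}
This holds for either definition of regret, and every term is nonnegative. We keep
only the vectors $x_{g,i}$ that spell out $g$ and have $i$ as their only positive
symptom. Given $Y=g^\pm$, the vector $x_{g,i}$ has probability
\[
U_i^\pm=A_i^\pm\theta_{i,g^\pm},\qquad\text{where}\quad
A_i^\pm=\prod_{\text{symptoms }i'\ne i}(1-\theta_{i',g^\pm}).
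\]
Failing to name the likelier of the two states on $x_{g,i}$ contributes at least
$|U_i^+-U_i^-|/(2M)$ to~\eqref{eq:patterns}. We include the learner's random seed
in its history, so that the history before a session determines the tests it will
perform on each outcome vector.

\begin{proof}[Proof of part (a)]
Take $\alpha=w/K$ and $\beta=32w$. Fix a session $\ell\le k$ and a pair $g$, and
put
\[
N_0=32w+\frac{16\tau\ell}{MK}.
\]
For $C$ large enough, the assumptions give $N_0\le5nk$ and
$\alpha\ln(nk)\le1/(4C)$, and hence
\begin{equation}\label{eq:small}
(8N_0)^{-\alpha}\ge\tfrac12,\qquad 2w(1+\ln k)\le K/16,\qquad w\ge1024 .
\end{equation}

\paragraph{Many symptoms remain unexplored.}
The probability that an entry produces a positive outcome in $k$ draws is at most
$\sum_{s=0}^{k-1}\alpha/(\beta+s)\le\alpha(1+\ln k)$. By~\eqref{eq:small} and
Markov's inequality, with probability at least $3/4$ at most $K/4$ symptoms have
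been seen positive in pair $g$. Also with probability at least $3/4$, the earlier
sessions in this pair contain at most $4\tau\ell/M$ tests. In that case at most
$K/4$ symptoms have been tested more than $16\tau\ell/(MK)$ times in the pair.

Condition on a history with both properties, an event of probability at least
$1/2$. Let $J$ be the set of symptoms tested in session $\ell$ on the vector that
spells out $g$ and has no positive symptom. Then $|J|\le\tau\le K/4$. So there is
a set $I$ of at least $K/4$ symptoms outside $J$ whose two entries both have
posteriors of the form $\Bet(\alpha,\beta')$ with $1\le\beta'\le N_0$. All entries
are independent under the posterior, because the likelihood factorizes. The
vectors $x_{g,i}$ with $i\in I$ all reach the same leaf. They therefore receive
the same decision, even if it is chosen with knowledge of $\theta$.

\paragraph{These symptoms call for different decisions.}
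Let $\xi\sim\Bet(\alpha,\beta')$ with $1\le\beta'\le N_0$. This law decreases
stochastically in $\beta'$. Comparison with $\beta'=1$ gives
$\Pb[\xi\le1/(8N_0)]\ge(8N_0)^{-\alpha}\ge1/2$. The density of
$\Bet(\alpha,N_0)$ is at least $\alpha x^{\alpha-1}(1-x)^{N_0-1}$, which is at
least $\alpha/(2ex)$ on $[1/(2N_0),1/N_0]$. Hence
$\Pb[\xi\ge1/(2N_0)]\ge\alpha\ln2/(2e)\ge\alpha/8$.

Call $i\in I$ a \emph{witness for $g^+$} if $\theta_{i,g^+}\ge1/(2N_0)$ and
$\theta_{i,g^-}\le1/(8N_0)$, and define witnesses for $g^-$ symmetrically. The
number of each kind is a sum of independent indicators with mean at least
$(K/4)(\alpha/16)=w/64$. By Chebyshev's inequality, it is below $w/128$ with
probability at most $256/w\le1/4$.

Removing the conditioning, both kinds number at least $w/128$ with probability at
least $1/4$. The sum of all $2K$ symptom entries of the pair has mean at most
$1/16$, so it exceeds $1/2$ with probability at most $1/8$. Thus, with probability
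at least $1/8$, we have these witnesses and every $A_i^\pm$ is at least $1/2$. A
witness for $g^+$ then has $U_i^+-U_i^-\ge1/(8N_0)$, and symmetrically for $g^-$.
The common decision is wrong for all witnesses of at least one kind. Summing over
the pairs, the expected regret of session $\ell$ is at least
\[
M\cdot\frac18\cdot\frac w{128}\cdot\frac1{2M}\cdot\frac1{8N_0}
=\frac{2^{-14}w}{N_0}\ge\frac{2^{-14}}{32+96\ell/T_0}.
\]
Since $T_0\ge1$, the sum over $\ell\le k$ is $\Omega(T_0\ln(1+k/T_0))$.

\paragraph{The matching upper bound.}
Each symptom entry has $\E D_{ij}\le2\alpha$. So $r\kappa_r\le2w$ and
$T\le2wmn/b\le6T_0$. The planner first reads off $g$. It then tests the symptoms
that have an entry above $1/(nk)$ in this pair, stopping after
$s=\lceil12w\ln(nk)\rceil$ of them. It decides optimally on the assumption that
all untested symptoms are negative. For $C$ large, this takes at most $r$ tests.

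An entry exceeds $1/(nk)$ with probability at most
$1-(nk)^{-\alpha}\le\alpha\ln(nk)$. The number of such entries in a pair is
therefore binomial with mean at most $s/6$. By the Chernoff bound it exceeds $s$
with probability at most $2^{-s}\le1/k$. Otherwise, an untested symptom is
positive with probability at most $1/k$. Hence $\eta_\A\le2/k$.
\end{proof}

\begin{proof}[Proof of part (b)]
Take $\alpha=a$ and $\alpha+\beta=1024Ka$. The prior mean is
$\bar\theta=1/(1024K)$, and the prior standard deviation $\sigma$ satisfies
$\bar\theta/(2\sqrt a)\le\sigma\le\bar\theta/\sqrt a$. In particular
$\kappa_n\le(\alpha+\beta)\sigma\le\sqrt a$.

Let $f$ and $F$ be the prior density and distribution function. The density is
log-concave. For any such density, $1/(\sqrt{12}\,\sigma)\le\sup f\le1/\sigma$,
and $f\circ F^{-1}$ is concave on $(0,1)$~\cite[Appendix~B]{bobkov}. Therefore, on
the interval $Q=[F^{-1}(1/8),F^{-1}(7/8)]$,
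\begin{equation}\label{eq:bulk}
f(x)\ge\frac1{28\sigma},\qquad\frac{\bar\theta}{24}\le x\le8\bar\theta\le\frac12 .
\end{equation}
The lower bound on $x$ combines $x\ge\sigma/8$, which follows from $f\le1/\sigma$,
with Chebyshev's bound $x\ge\bar\theta-\sqrt8\,\sigma$. The upper bound is
Markov's inequality.

Fix $\ell$, $g$ and $i$, and put $t=\theta_{i,g^-}A_i^-/A_i^+$, so that
$U_i^+-U_i^-=A_i^+(\theta_{i,g^+}-t)$. Consider the event
\[
F(\theta_{i,g^-})\in[\tfrac14,\tfrac34],\qquad A_i^+\ge\tfrac12,\qquad
|A_i^+-A_i^-|\le8K\sigma .
\]
It does not involve $\theta_{i,g^+}$. We have $\E[1-A_i^+]\le1/1024$ and
$\E|A_i^+-A_i^-|\le2K\sigma$, and the first condition is independent of the other
two. So the event has probability at least $1/4$. On it,
$\theta_{i,g^-}\le4\bar\theta$ and
\[
|t-\theta_{i,g^-}|\le4\bar\theta\cdot16K\sigma=\sigma/16 .
\]
As $f\le1/\sigma$, it follows that $t\pm\Delta\in Q$ whenever
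$0\le\Delta\le\sigma/16$.

Condition on all entries except $\theta_{i,g^+}$, with this event holding. Let
$\Delta\le h:=\frac1{16}\min\{\sigma,\sqrt{M\bar\theta/\ell}\}$.
By~\eqref{eq:kl} and~\eqref{eq:bulk}, the relative entropy between the laws of the
history under $\theta_{i,g^+}=t-\Delta$ and $\theta_{i,g^+}=t+\Delta$ is at most
\[
\frac\ell{2M}\cdot\frac{192\Delta^2}{\bar\theta}\le\frac12 .
\]
By Pinsker's inequality, the learner's two probabilities of a wrong decision on
$x_{g,i}$ sum to at least $1/2$. A wrong decision costs at least $\Delta/(4M)$.
Summing over the $MK$ vectors, the expected regret of session $\ell$ is at least
\[
MK\cdot\frac14\int_0^h\frac12\cdot\frac\Delta{4M}\cdot\frac{d\Delta}{28\sigma}
=\Omega\Big(\min\Big\{\frac1{\sqrt a},\frac{\sqrt a\,mn}\ell\Big\}\Big)
=\Omega\Big(\frac{\sqrt a\,mn}{amn+\ell}\Big).
\]
Summing over $\ell\le k$ proves the claim.
\end{proof}

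\subsection{PROOF OF THEOREM~\ref{thm:sep}}

\begin{proof}
The states $+$ and $-$ have probabilities $2/3$ and $1/3$, and the utility is $1$
for naming the state and $0$ otherwise. Let $\theta_+,\theta_-$ be the two entries
and $t=(1+\theta_-)/2$. Without the test, the best value is $2/3$. The policy that
names $+$ exactly when the test is positive has value
$\frac23+\frac23(\theta_+-t)$. The opposite policy has one minus this value. These
are the only two policies with a test that the learner may use.

Fix $\theta_-\le1/2$ and $0<\Delta\le1/8$. If $\theta_+=t-\Delta$, every session
with a test has regret at least $2\Delta/3$. If $\theta_+=t+\Delta$, the same is
true of every session without one. Let $P,P'$ be the laws of the history in these
two cases, and $R,R'$ the expected regrets. Let $N$ be the number of sessions with
a test. Since $t+\Delta\in[1/2,7/8]$, the chain rule and~\eqref{eq:kl} give
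\[
\mathrm{KL}(P\|P')\le\tfrac23\,\E_P[N]\cdot37\Delta^2\le37\Delta R .
\]
The Bretagnolle--Huber inequality~\cite[Theorem~14.2]{lattimore} states that
$P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. With
$E=\{N\ge k/2\}$ it yields
\[
R+R'\ge\frac{k\Delta}6\,e^{-37\Delta R}.
\]
So $y=37\Delta(R+R')$ satisfies $e^{2y}\ge ye^y\ge k\Delta^2$, which means that
$R+R'\ge\ln(k\Delta^2)/(74\Delta)$. Integrating over the uniform priors,
\[
\E[\Regret(k)]\ge\frac12\int_{k^{-1/2}}^{1/8}\frac{\ln(k\Delta^2)}{74\Delta}\,d\Delta
=\frac{\ln^2(k/64)}{592}.\qedhere
\]
\end{proof}

\section{ADDITIONAL RESULTS}\label{app:mean}

A near-optimal planner allows the learner to keep all its data. Consider the
variant that probes as in Algorithm~\ref{alg}, updates its posterior with
\emph{every} observed outcome, and runs $\A$ on the posterior mean $\mu^{(\ell)}$.
Up to its own planning error, it does as well as Algorithm~\ref{alg} with any
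other planner, including one that is too expensive to run.

\begin{proposition}\label{prop:mean}
For any planners $\A$ and $\A'$, the expected regret of this variant is at most
\[
\sum_{\ell=1}^k\E\big[V^*(\mu^{(\ell)})-V(\mu^{(\ell)},\A(\mu^{(\ell)}))\big]
\]
plus the expected regret of Algorithm~\ref{alg} with planner $\A'$ and the same
$b$.
\end{proposition}

\begin{proof}
For the analysis, draw $\theta^{(\ell)}$ from the probe records as
Algorithm~\ref{alg} would, using fresh randomness. The records do not depend on
the planner, so $(\theta,\theta^{(\ell)})$ has the same law as under
Algorithm~\ref{alg}. Given the full history and $\theta^{(\ell)}$, the entries of
$\theta$ are independent with means $\mu^{(\ell)}$. Lemma~\ref{lem:affine} gives
\begin{align*}
\E V(\theta,\A(\mu^{(\ell)}))&=\E V(\mu^{(\ell)},\A(\mu^{(\ell)})),\\
\E V(\theta,\A'(\theta^{(\ell)}))&=\E V(\mu^{(\ell)},\A'(\theta^{(\ell)}))
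\le\E V^*(\mu^{(\ell)}).
\end{align*}
Subtract the first line from the second and sum over $\ell$.
\end{proof}

\end{document}
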